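\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{braket}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\begin{document}

\title{On the Single-Photon Response of the Tavis-Cummings Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong, Zhang, Wu and Wu showed that a Tavis-Cummings system, prepared with unexcited atoms and an empty cavity and driven by one photon, returns in the steady state one photon whose pulse shape is filtered by an explicit transfer function. This paper gives a short proof, valid for any number of atoms, any real detunings and couplings, any positive cavity decay rate, and any square-integrable pulse. The denominator of the transfer function, read as a differential operator, is applied to a smooth function of compact support. The resulting pulse is scattered completely in finite time, and the output is obtained by applying the numerator to the same function. Such pulses are dense, so unitarity gives the theorem. The proof needs no structural decomposition, controllability test, stability analysis, or system inversion.
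\end{abstract}

\begin{IEEEkeywords}
Quantum control, Tavis-Cummings model, single-photon states, open quantum systems.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

The collective radiation of two-level atoms was described by Dicke \cite{Dicke54}, and in 1968 Tavis and Cummings \cite{TC68} diagonalized the Hamiltonian of $N$ such atoms sharing one field mode. When this mode belongs to a leaky cavity, the model becomes an input-output system. Dong, Zhang, Wu and Wu \cite{DZWW} studied it by means of systems theory. Their Theorem 4.1 states that the initially unexcited system maps a single photon of pulse shape $\xi$ to a single photon of pulse shape $\eta[\ii\omega]=G[\ii\omega]\xi[\ii\omega]$ in the steady state, where $G$ is an explicit rational function.

The difficulty lies in the passage to the steady state, since the model can have dark modes that never decay. In \cite{DZWW} these modes are split off by an orthogonal transformation. The remaining subsystem is shown to be controllable, and hence Hurwitz stable by the structure theory of passive systems. The output state is then recovered by the stable inversion method of Zhang and James \cite{ZJ13}. The related results for finite-level systems \cite{PZJ16} and passive linear networks \cite{YJ14} assume stability. For one atom, $G$ can be computed quickly from scattering states \cite{FKS10,RF12}, once the limits that define those states are granted. It can also be found by solving the amplitude equations with the Laplace transform and letting the transients die out \cite{Sto18}.

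In this paper we avoid transients altogether by choosing the input. The contents are as follows.

In subsection \ref{sec:output} we write $G=p_-/p_+$ and check by substitution that, for smooth $f$ of compact support, the input $p_+(d/dt)f$ leaves the system exactly unexcited after a finite time and produces the output $p_-(d/dt)f$. These inputs are dense because a nonzero polynomial has finitely many zeros. This proves \cite[Theorem 4.1]{DZWW} in full, with norm convergence of the joint system-field state. The only facts used about the evolution are its defining equation and its unitarity.

In subsection \ref{sec:super}, which the main proof does not need, we recover the other single-excitation result \cite[Theorem 4.2]{DZWW} from the same equations. It concerns atoms of equal frequency, not all uncoupled, one of which is initially excited. The argument there is the usual Weisskopf--Wigner calculation \cite{WW30}. The multi-excitation results of \cite{DZWW} are not considered.

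Parametrizing trajectories by a free function and its derivatives is a classical idea, known as an image representation \cite{PW98} or a flat parametrization \cite{FLMR95}; see \cite{FW92} for controllability of square-summable trajectories. In quantum engineering, the closest work is that of Motzoi, Buchmann and Dickel \cite{MBD18} and of Jerger {\it et al.} \cite{Jer24}, who use such pulses to leave coherently driven readout resonators empty. Single-photon amplitudes are expressed through derivatives of a pulse in \cite{DNSK}. The amplitude equations \eqref{ode} below are also standard; see, e.g., \cite{YJ14,Sto18}. What appears to be new is the use of these pulses as a dense family of test inputs, which removes the long-time analysis from the proof.

{\it Notation.} We take $\hbar=1$ and $\ii=\sqrt{-1}$. A star denotes the adjoint or complex conjugate, $\partial=d/dt$, and $\delta_{jk}$ is the Kronecker delta. $C_c^\infty$ is the space of smooth complex functions of compact support on $\mathbb{R}$, and $L^2=L^2(\mathbb{R})$. The Fourier transform is $\xi[\ii\omega]=\int e^{-\ii\omega t}\xi(t)dt$. Tensor product signs are omitted inside bras and kets.

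\section{Preliminaries}\label{sec:pre}

\subsection{Fields and single-photon states}

The field lives in the symmetric Fock space over $L^2$, with vacuum $\ket{\Phi_0}$ and annihilation process $B_{\rm in}(t)$. For $\xi\in L^2$, let $\ket{1_\xi}=\int\xi(t)dB_{\rm in}^\ast(t)\ket{\Phi_0}$. The map $\xi\mapsto\ket{1_\xi}$ is a linear isometry. If $\|\xi\|=1$, then $\ket{1_\xi}$ is the single-photon state of pulse shape $\xi$. The exponential vectors are the norm-convergent series
\begin{equation}\label{exp}
\ket{\mathcal{E}(\xi)}=\ket{\Phi_0}+\ket{1_\xi}+\sum_{n\geq2}\frac{\xi^{\otimes n}}{\sqrt{n!}}.
\end{equation}

\subsection{The system-field evolution}

Let a system have Hamiltonian $H$ and coupling operator $L$, and put $K=-\ii H-\frac12L^\ast L$. As in \cite{DZWW}, its evolution $U(t)=U(t,t_0)$ is by definition the unitary solution of
\begin{equation}\label{qsde}
dU=\left(K\,dt+L\,dB_{\rm in}^\ast-L^\ast dB_{\rm in}\right)U,\quad U(t_0)=I.
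\end{equation}
The {\it steady-state output field state} is the limit, as $t\to\infty$ and $t_0\to-\infty$, of the evolved joint state with the system traced out.

In terms of matrix elements \cite{HP84}, equation \eqref{qsde} says that
\begin{multline*}
\bra{u\,\mathcal{E}(\alpha)}(U(t)-I)\ket{v\,\mathcal{E}(\beta)}\\
=\int_{t_0}^t\bra{u\,\mathcal{E}(\alpha)}\big[K+\alpha^\ast(r)L-\beta(r)L^\ast\big]U(r)\ket{v\,\mathcal{E}(\beta)}dr.
\end{multline*}
Here $\alpha,\beta\in C_c^\infty$, the system vectors $u,v$ contain finitely many cavity photons, and the system operators act on the bra. Write $\ket{\Psi_0}=U(t)\ket{v\Phi_0}$ and $\ket{\Psi_1}=U(t)\ket{v1_\beta}$. Expanding by \eqref{exp} and comparing the terms of degree at most one in each of $\alpha$ and $\beta$ gives
\begin{subequations}\label{rules}
\begin{align}
\ddt\braket{u\Phi_0|\Psi_0}&=\bra{u\Phi_0}K\ket{\Psi_0},\label{r00}\\
\ddt\braket{u\Phi_0|\Psi_1}&=\bra{u\Phi_0}K\ket{\Psi_1}-\beta\bra{u\Phi_0}L^\ast\ket{\Psi_0},\label{r01}\\
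\ddt\braket{u1_\alpha|\Psi_0}&=\bra{u1_\alpha}K\ket{\Psi_0}+\alpha^\ast\bra{u\Phi_0}L\ket{\Psi_0},\label{r10}\\
\ddt\braket{u1_\alpha|\Psi_1}&=\bra{u1_\alpha}K\ket{\Psi_1}+\alpha^\ast\bra{u\Phi_0}L\ket{\Psi_1}\nonumber\\
&\quad-\beta\bra{u1_\alpha}L^\ast\ket{\Psi_0}.\label{r11}
\end{align}
\end{subequations}
In words, $dB_{\rm in}^\ast$ removes a photon from the bra and $dB_{\rm in}$ removes one from the ket.

\section{The Tavis-Cummings model}\label{sec:system}

\subsection{Hamiltonian and coupling}

Let $a$ be the annihilation operator of the cavity, and let $\sigma_{-,j}=\ket{g_j}\bra{e_j}=\sigma_{+,j}^\ast$ be the lowering operator of atom $j$. The model has $L=\sqrt{\kappa}\,a$ and
\begin{equation}\label{H}
H=\omega_ra^\ast a+\sum_{j=1}^N\big[\omega_j\sigma_{+,j}\sigma_{-,j}+\Gamma_j(a^\ast\sigma_{-,j}+\sigma_{+,j}a)\big].
\end{equation}
Throughout, $N\geq1$, $\kappa>0$, and $\omega_r,\omega_j,\Gamma_j$ are real. The Hamiltonian of \cite{DZWW} is $H-\frac12\sum_j\omega_j$. This constant multiplies $U$ by the phase $\exp(\frac{\ii}{2}(t-t_0)\sum_j\omega_j)$ and changes no density operator.

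Let $\ket{\zeta}=\ket{g_1\cdots g_N}\otimes\ket{0}$ be the unexcited state, and put $\ket{v_0}=a^\ast\ket{\zeta}$ and $\ket{v_j}=\sigma_{+,j}\ket{\zeta}$ for $1\leq j\leq N$. Directly from \eqref{H},
\begin{equation}\label{bras}
\begin{aligned}
&\bra{\zeta}K=\bra{\zeta}L^\ast=\bra{v_j}L^\ast=0,\\
&\bra{\zeta}L=\sqrt{\kappa}\bra{v_0},\qquad \bra{v_0}L^\ast=\sqrt{\kappa}\bra{\zeta},\\
&\bra{v_j}K=-\ii\omega_j\bra{v_j}-\ii\Gamma_j\bra{v_0},\\
&\bra{v_0}K=-(\ii\omega_r+\tfrac{\kappa}{2})\bra{v_0}-\ii\textstyle\sum_{j=1}^N\Gamma_j\bra{v_j}.
\end{aligned}
\end{equation}

\subsection{The transfer function}

Define the polynomials
\begin{gather}
q(s)=\prod_{j=1}^N(s+\ii\omega_j),\qquad q_j(s)=\frac{q(s)}{s+\ii\omega_j},\nonumber\\
p_\pm(s)=\Big(s+\ii\omega_r\pm\frac{\kappa}{2}\Big)q(s)+\sum_{j=1}^N\Gamma_j^2q_j(s).\label{p}
\end{gather}
The transfer function in \cite[(15)]{DZWW} is
\begin{equation}\label{G}
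G[s]=p_-(s)/p_+(s).
\end{equation}
For real $\omega\notin\{-\omega_1,\ldots,-\omega_N\}$,
\[
\frac{p_\pm(\ii\omega)}{q(\ii\omega)}=\pm\frac{\kappa}{2}+\ii\Big(\omega+\omega_r-\sum_{j=1}^N\frac{\Gamma_j^2}{\omega+\omega_j}\Big),
\]
so $|G[\ii\omega]|=1$. By Plancherel's theorem, filtering by $G$ is an isometry of $L^2$. It sends $p_+(\partial)f$ to $p_-(\partial)f$ for every $f\in C_c^\infty$.

\section{The single-excitation case}\label{sec:single}

\subsection{Scattering of a single photon}\label{sec:output}

We first exhibit pulses whose scattering is over in finite time.

\begin{lemma}\label{lem}
Let $f\in C_c^\infty$ be supported in $(t_0,T)$, and put $\xi=p_+(\partial)f$ and $\eta=p_-(\partial)f$. Then
\[
U(T,t_0)\ket{\zeta1_\xi}=\ket{\zeta1_\eta}.
\]
\end{lemma}

\begin{proof}
Let $\ket{\Psi(t)}=U(t)\ket{\zeta1_\xi}$ and $x_j(t)=\braket{v_j\Phi_0|\Psi(t)}$ for $0\leq j\leq N$. We use \eqref{rules} with $v=\zeta$, $\beta=\xi$ and $\alpha=\eta$, together with \eqref{bras}. By \eqref{r00}, $\bra{\zeta\Phi_0}U(t)\ket{\zeta\Phi_0}\equiv1$. Hence \eqref{r01} reads
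\begin{equation}\label{ode}
\begin{aligned}
(\partial+\ii\omega_j)x_j&=-\ii\Gamma_jx_0,\qquad 1\leq j\leq N,\\
(\partial+\ii\omega_r+\tfrac{\kappa}{2})x_0&=-\ii\textstyle\sum_{j=1}^N\Gamma_jx_j-\sqrt{\kappa}\,\xi,
\end{aligned}
\end{equation}
with all $x_j$ zero at $t_0$. The unique solution is
\begin{equation}\label{sol}
x_0=-\sqrt{\kappa}\,q(\partial)f,\qquad x_j=\ii\sqrt{\kappa}\,\Gamma_jq_j(\partial)f.
\end{equation}
Indeed, these functions vanish at $t_0$, the first line of \eqref{ode} is the definition of $q_j$, and the second is the definition of $p_+$. Since $p_--p_+=-\kappa q$, we have $\sqrt{\kappa}\,x_0=\eta-\xi$. Now \eqref{r11} with $u=\zeta$ gives
\[
\ddt\braket{\zeta1_\eta|\Psi(t)}=\eta^\ast\sqrt{\kappa}\,x_0=\eta^\ast(\eta-\xi).
\]
The initial value is $\int\eta^\ast\xi\,dt$, so $\braket{\zeta1_\eta|\Psi(T)}=\|\eta\|^2$. Both vectors in this inner product have norm $\|\xi\|=\|\eta\|$, and therefore they are equal.
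\end{proof}

The main theorem follows by approximation.

\begin{theorem}[{\cite[Theorem 4.1]{DZWW}}]\label{main}
Let the Tavis-Cummings model \eqref{H}, with $\kappa>0$, start in $\ket{\zeta}$ and be driven by $\ket{1_\xi}$, where $\xi\in L^2$ and $\|\xi\|=1$. Define $\eta$ by
\[
\eta[\ii\omega]=G[\ii\omega]\xi[\ii\omega],
\]
with $G$ as in \eqref{G}. Then, in norm,
\begin{equation}\label{limit}
\lim_{t\to\infty,\ t_0\to-\infty}U(t,t_0)\ket{\zeta1_\xi}=\ket{\zeta1_\eta}.
\end{equation}
In particular, the steady-state output field state is the single-photon state $\ket{1_\eta}\bra{1_\eta}$.
\end{theorem}

\begin{proof}
The subspace $p_+(\partial)C_c^\infty$ is dense in $L^2$. For if $h$ is orthogonal to it, Plancherel's theorem gives
\[
\int h[\ii\omega]^\ast p_+(\ii\omega)f[\ii\omega]\,d\omega=0
\]
for all $f\in C_c^\infty$, and by continuity for all Schwartz functions $f$. Thus $h[\ii\omega]^\ast p_+(\ii\omega)=0$ almost everywhere. As $p_+$ has finitely many zeros, $h=0$.

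Given $\varepsilon>0$, choose $f\in C_c^\infty$ with $\|\xi-p_+(\partial)f\|<\varepsilon$. Filtering by $G$ gives $\|\eta-p_-(\partial)f\|<\varepsilon$. As soon as $(t_0,t)$ contains the support of $f$, Lemma \ref{lem} and the unitarity of $U$ yield
\[
\big\|U(t,t_0)\ket{\zeta1_\xi}-\ket{\zeta1_\eta}\big\|<2\varepsilon.
\]
This is \eqref{limit}. The joint density operator therefore converges in trace norm, and tracing out the system gives $\ket{1_\eta}\bra{1_\eta}$.
\end{proof}

\begin{remark}
Repeated frequencies and vanishing couplings, which produce dark modes, require no separate treatment. They give $p_+$ zeros on the imaginary axis, but the proof never asks where the zeros of $p_+$ lie. Nor does it assume that the state stays in the single-excitation sector: the last sentence of the proof of Lemma \ref{lem} excludes every other component of the final state.
\end{remark}

\subsection{Emission from one excited atom}\label{sec:super}

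For completeness, we apply \eqref{rules} to a vacuum input. In this subsection, assume $\omega_1=\cdots=\omega_N\equiv\omega_s$ and $\Lambda\triangleq\sum_j\Gamma_j^2>0$. Put $\mu=\kappa+2\ii(\omega_r-\omega_s)$, $\chi=\sqrt{\mu^2-16\Lambda}$, and
\[
w(t)=e^{-\mu t/4}\Big(\cosh\frac{\chi t}{4}+\frac{\mu}{\chi}\sinh\frac{\chi t}{4}\Big),
\]
extended by continuity to $\chi=0$.

\begin{theorem}[{\cite[Theorem 4.2]{DZWW}}]\label{second}
Under these assumptions, for $1\leq k\leq N$ and $t\geq0$,
\begin{equation}\label{super}
U(t,0)\ket{v_k\Phi_0}=\sum_{j=0}^Nx_j(t)\ket{v_j\Phi_0}+\ket{\zeta1_{\varphi_t}},
\end{equation}
where $\varphi_t$ equals $\sqrt{\kappa}\,x_0$ on $[0,t]$ and zero elsewhere, and
\begin{equation}\label{coef}
\begin{aligned}
x_0&=\ii e^{-\ii\omega_st}\,\Gamma_k\dot w/\Lambda,\\
x_j&=e^{-\ii\omega_st}\big[\delta_{jk}+\Gamma_j\Gamma_k(w-1)/\Lambda\big],\quad j\geq1.
\end{aligned}
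\end{equation}
As $t\to\infty$, we have $x_0\to0$ and $e^{\ii\omega_st}x_j\to\delta_{jk}-\Gamma_j\Gamma_k/\Lambda$ for $j\geq1$, while $\varphi_t$ converges in $L^2$ to a pulse of squared norm $\Gamma_k^2/\Lambda$.
\end{theorem}

\begin{proof}
Let $\ket{\Psi}$ be the left side of \eqref{super}. By \eqref{r00}, the amplitudes $\braket{v_j\Phi_0|\Psi}$ solve \eqref{ode} with $\xi=0$ and initial values $\delta_{jk}$. So do the functions \eqref{coef}, because
\[
\ddot w+\tfrac{\mu}{2}\dot w+\Lambda w=0,\qquad w(0)=1,\quad\dot w(0)=0.
\]
By \eqref{r10}, $\braket{\zeta1_\alpha|\Psi}=\int\alpha^\ast\varphi_t\,dr$ for all $\alpha\in C_c^\infty$. Hence the right side of \eqref{super} is the orthogonal projection of $\ket{\Psi}$ onto the single-excitation sector. It has norm one, since \eqref{ode} gives $\ddt\sum_{j=0}^N|x_j|^2=-\kappa|x_0|^2$. This proves \eqref{super}.

Each characteristic root $z$ of the equation for $w$ satisfies $z+\Lambda/z=-\mu/2$. Taking real parts gives $(1+\Lambda/|z|^2)\operatorname{Re}z=-\kappa/2<0$. Thus $w$ and $\dot w$ decay exponentially, and the limits follow from \eqref{coef} and normalization.
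\end{proof}

\begin{remark}
To obtain the coefficients as printed in \cite{DZWW}, write $\Lambda=N\bar\Gamma^2$, note that $\dot w=-(4\Lambda/\chi)e^{-\mu t/4}\sinh(\chi t/4)$, and multiply \eqref{super} by the phase $e^{\ii N\omega_st/2}$ removed in Section \ref{sec:system}.
\end{remark}

\section{Conclusion}

We have derived the steady-state single-photon response of the initially unexcited Tavis-Cummings model from one explicit family of solutions. The pulses $p_+(\partial)f$ are converted into $p_-(\partial)f$ in finite time, and density and unitarity extend the result to all square-integrable pulses. The argument relies on the linear equations \eqref{ode}, which hold for one excitation, and does not cover multi-photon inputs.

\end{document}
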